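# Stability of the Shapley Value of Minimum Cost Spanning Tree Games: A Tight 5/6 Bound for Saving Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value of a minimum cost spanning tree (MCST) game can lie outside the core. We determine how large the violation can be. For every MCST game on an undirected graph with non-negative weights, the Shapley value gives each coalition at least $5/6$ of the saving that it could achieve alone. Moreover, a core allocation can be reached by moving at most $1/3$ of the total saving. Both constants are attained. We then consider network design games in which a coalition buys a minimum weight basis of a linear matroid, each player can be served alone, and each link involves at most two players. Buying $k$ edge-disjoint spanning trees is an example. For this class, the best constant is exactly $13/16$. Monte Carlo sampling retains the $5/6$ and $13/16$ guarantees up to a factor $1-\varepsilon$ with high probability. In contrast, deciding whether the Shapley value of an MCST game belongs to the core is #P-hard under Turing reductions.

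## 1 Introduction

Suppose that several agents must be connected to a common source, and that they build a minimum spanning tree together. A rule for dividing its cost should reflect what each agent contributes. It should also be stable, so that no group prefers to build its own network.

The cost sharing problem goes back to Claus and Kleitman [5], and its formulation as a cooperative game, the MCST game, is due to Bird [4]. The set of stable allocations, called the core, is never empty [4, 8], although testing whether a given vector belongs to it is coNP-complete [7]. The standard measure of contribution is the Shapley value [16], which Kar [10] axiomatized for MCST games. Its well-known drawback is that it may lie outside the core, even with three players; see the survey [18].

One line of research responds by changing the game. The folk solution [3] and Trudeau's cycle-complete solution [17] lower some edge weights before taking the Shapley value, and thereby obtain core allocations. Another line studies the Shapley value itself. Ando [1] proved that computing it is #P-hard, and Kumabe and Yoshida [11] bounded its Lipschitz constant. Recently, Jimbo and Matsui [9] obtained a fully polynomial-time randomized approximation scheme (FPRAS) by measuring each player's saving instead of the player's cost. To our knowledge, the worst-case instability of the Shapley value has not been determined.

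Starting from the viewpoint of [9], we show that the saving game $v$ also gives an exact answer to the stability question. Our main theorem states that its Shapley value $\phi$ satisfies
$$\sum_{i\in S}\phi_i\ \ge\ \frac56\,v(S)$$
for every coalition $S$, for any number of players and any non-negative symmetric weights. Equality occurs when the source and three players are the corners of a square. This is a multiplicative approximate core guarantee, of the kind studied for other games in [6, 19]. No such guarantee holds for costs, since a coalition of cost zero may be charged a positive amount.

Jimbo and Matsui propose extending the saving approach to other network design games. We do so for a class defined by linear matroids in which each link involves at most two players. It includes edge-disjoint spanning trees and rigid frameworks, and its best constant is $13/16$. The proof rests on a concavity property of the expected rank of a random coalition.

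Section 2 fixes the notation. Section 3 proves the $5/6$ bound and determines the worst-case distance to the core. Section 4 proves the $13/16$ bound. Section 5 treats computation, and Section 6 restates the results in terms of costs.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of players, let $r$ be the root, and put $N_r=N\cup\{r\}$. Each edge of the undirected complete graph on $N_r$ has a weight $w(i,j)\ge0$. For $X\subseteq N$, let $c(X)$ be the weight of a minimum spanning tree of the subgraph induced by $X\cup\{r\}$. The pair $(N,c)$ is the *MCST game*. The *MCST-saving game* $(N,v)$ is given by
$$v(X)=\sum_{i\in X}c(\{i\})-c(X).$$

We write $X+i$ for $X\cup\{i\}$, and $x(S)$ for $\sum_{i\in S}x_i$. For $0<\alpha\le1$, the *$\alpha$-core* of $(N,v)$ is
$$\{x\in\mathbb R^N \mid x(N)=v(N),\ \ x(S)\ge\alpha\, v(S)\ \ (\forall S\subseteq N)\}.$$
The *core* is the $1$-core.

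Give the players independent arrival times $t_i$, uniformly distributed on $[0,1]$. The *Shapley value* $\phi_i$ is the expectation of the marginal contribution $v(X+i)-v(X)$, where $X=\{j\mid t_j<t_i\}$. It is linear in $v$ and satisfies $\phi(N)=v(N)$. The Shapley value of $(N,c)$ is $\varphi_i=c(\{i\})-\phi_i$.

Let $N$ be partitioned into $S$ and $O$. Let $h(p,q)$ be the expectation of $v(X)$ when $X$ contains each member of $S$ with probability $p$ and each member of $O$ with probability $q$, independently. Conditioning on the arrival time of each member of $O$ gives Owen's formula [15], valid for every game:
$$\phi(O)=\int_0^1 \frac{\partial h}{\partial q}(t,t)\,dt. \tag{1}$$

An MCST game is *simple* if all weights are $0$ or $1$. It is then described by the graph $G$ on $N_r$ formed by the edges of weight zero. Let $G_X$ be the subgraph of $G$ induced by $X\cup\{r\}$. A component of $G_X$ is *unrooted* if it does not contain $r$. We denote by $A$ the set of neighbors of $r$ in $G$.

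**Lemma 2.1.** *In a simple game, $c(X)$ is the number of unrooted components of $G_X$. If $i\notin X$ is adjacent to exactly $\kappa$ components of $G_X$, then*
$$v(X+i)-v(X)=w(r,i)-1+\kappa .$$

*Proof.* A minimum spanning tree consists of a maximal forest of $G_X$ and one edge of weight one for each unrooted component. Adding $i$ changes the number of components by $1-\kappa$. ∎

Let $\gamma_1<\dots<\gamma_H$ be the distinct positive weights, and put $\gamma_0=0$. Let $v^{[l]}$ be the simple saving game in which an edge $e$ has weight one exactly when $w(e)\ge\gamma_l$. The decomposition of Norde, Moretti and Tijs [14], in the form stated in [9], is
$$v=\sum_{l=1}^H(\gamma_l-\gamma_{l-1})\,v^{[l]} . \tag{2}$$

## 3 Stability in MCST-Saving Games

A bound of $1/2$ is easy to see. Marginal contributions are non-negative, and a player $j$ who arrives after its parent $i$ in an optimal tree for $S$ contributes at least $w(r,j)-w(i,j)$. To reach $5/6$, we instead bound the amount that the players outside $S$ can collect.

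### 3.1 0-1 Weighted Complete Graph

**Lemma 3.1.** *For every non-decreasing function $d:[0,1]\to\{0,1,\dots,n\}$,*
$$\int_0^1 t\,d(t)\,(1-t)^{d(t)}\,dt\le\frac16 .$$

*Proof.* Put $f_a(t)=ta(1-t)^a$. Suppose that two consecutive steps of $d$, both of positive length, have values $a<b$ and meet at $t_0$. The ratio $f_a/f_b=(a/b)(1-t)^{a-b}$ is non-decreasing on $(0,1)$.

If this ratio is at most one at $t_0$, raise the left step to $b$. Otherwise, lower the right step to $a$. In both cases, $d$ remains non-decreasing, the integral does not decrease, and one step disappears.

We may therefore assume that $d$ is constant. The integral is then $d/((d+1)(d+2))$. This is at most $1/6$, because $(d+1)(d+2)-6d=(d-1)(d-2)\ge0$ for every integer $d$. ∎

**Lemma 3.2.** *Adding an edge $\{r,z\}$ to $G$ does not increase any marginal contribution in the simple saving game.*

*Proof.* We use Lemma 2.1. For $i\ne z$, the new edge can only merge components, so $\kappa$ does not increase. For $i=z$, the weight $w(r,i)$ decreases by one and $\kappa$ increases by at most one. ∎

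**Theorem 3.3.** *The Shapley value of a simple MCST-saving game belongs to the $5/6$-core.*

*Proof.* Fix $S\subseteq N$ and put $O=N\setminus S$.

*Step 1: normalization.* Join every member of $O$ to $r$. Also join one vertex of each unrooted component of $G_S$ to $r$. Each edge of the second kind lowers both $\sum_{i\in S}w(r,i)$ and $c(S)$ by one. Hence $v(S)$ is unchanged, and $\phi(S)$ does not increase by Lemma 3.2.

We may thus assume that $O\subseteq A$ and that $G_S$ is connected. Then $v(N)=v(S)=|N\setminus A|$, and it suffices to prove
$$\phi(O)\le |N\setminus A|/6. \tag{3}$$

*Step 2: charging.* Fix a breadth-first spanning tree of $G_S$ rooted at $r$. Every $j\in N\setminus A$ belongs to $S$ and has a parent $j^*\in S$.

For $j\in N\setminus A$ and $o\in O$, let $\mathcal E_{j,o}$ be the event that the set $X$ of predecessors of $o$ has the following properties:

- $j\in X$ and $j^*\notin X$;
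- the component of $G_X$ containing $j$ is unrooted and adjacent to $o$.

Since $o\in A$, Lemma 2.1 shows that the marginal contribution of $o$ is the number of unrooted components of $G_X$ adjacent to $o$. Such a component is contained in $N\setminus A$. Let $j$ be one of its vertices of least depth in the tree. Then $j^*\notin X$, since otherwise $j^*$ would belong to the same component. Thus $\mathcal E_{j,o}$ occurs. Different components give different vertices $j$, so
$$\phi(O)\le\sum_{j\in N\setminus A}\ \sum_{o\in O}\Pr[\mathcal E_{j,o}]. \tag{4}$$

*Step 3: the charge to one vertex.* Fix $j$ and condition on the arrival times of $S\setminus\{j,j^*\}$. For $t\in[0,1]$, let $C(t)$ be the component containing $j$ in the subgraph of $G$ induced by
$$\{j\}\cup\{i\in S\setminus\{j,j^*\}\mid t_i<t\}.$$
Let $d(t)$ be the number of members of $O$ adjacent to $C(t)$. The function $d$ is determined by the conditioning and is non-decreasing.

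Suppose that $\mathcal E_{j,o}$ occurs and $t_o=t$. The component of $j$ is unrooted, so it contains no member of $O$ and equals $C(t)$. Hence $o$ is one of the $d(t)$ neighbors of $C(t)$ in $O$, and the other $d(t)-1$ arrive after time $t$. In addition, $t_j<t<t_{j^*}$. The arrival times of $j$, $j^*$ and $O$ are still independent and uniform. Therefore, conditionally,
$$\sum_{o\in O}\Pr[\mathcal E_{j,o}]\le\int_0^1 d(t)\cdot t(1-t)\cdot(1-t)^{d(t)-1}\,dt\le\frac16$$
by Lemma 3.1. Averaging over the conditioning and substituting into (4) proves (3). ∎

We next compare the Shapley value with a single core allocation. The allocation constructed below is the saving form of Trudeau's cycle-complete solution [17]. We include a proof of its core membership for completeness.

**Theorem 3.4.** *A simple MCST-saving game has a core allocation $\chi$, computable in polynomial time, such that $\phi_i\ge\frac23\chi_i$ for all $i\in N$.*

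*Proof.* The rank of a graph is its number of vertices minus its number of components. Lemma 2.1 gives $v(X)=\operatorname{rank}(G_X)-|X\cap A|$.

Rank is additive over the blocks of $G$, that is, its bridges and maximal 2-connected subgraphs. Hence $v=\sum_B v_B$, where $v_B(X)$ is the rank of $B\cap G_X$ minus the number of edges of $B$ joining $r$ to $X$.

Each $v_B$ is monotone. If $i\in B$ and $\{r,i\}$ is not an edge of $B$, then $i$ contributes at least one to $v_B$ whenever one of its neighbors in $B$ precedes it. The probability of this event is $1/2$ for a bridge, and at least $2/3$ for a 2-connected block.

Suppose that $r\notin B$. Put $\chi^B_i=1-1/|B|$ on the vertices of $B$, and zero elsewhere. We have
$$v_B(X)\le\max\{|X\cap B|-1,\,0\}\le\chi^B(X),$$
with equality for $X=N$. The Shapley value of $i\in B$ in $v_B$ equals $\chi_i^B$ if $B$ is a bridge, and is at least $2/3$ otherwise.

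Suppose that $r\in B$. Put $\chi^B_i=1$ for the players in $B\setminus A$, and zero elsewhere. Again $v_B(X)\le\chi^B(X)$, with equality for $X=N$. If $B\setminus A$ contains a player, then $B$ is 2-connected, and that player receives at least $2/3$ in $v_B$.

The vector $\chi=\sum_B\chi^B$ has the required properties. ∎

### 3.2 Non-negatively Weighted Complete Graph

**Theorem 3.5.** *Let $\phi$ be the Shapley value of an MCST-saving game defined by a non-negatively weighted undirected complete graph.*

1. *Every $S\subseteq N$ satisfies $\phi(S)\ge\frac56v(S)$.*
2. *There is a core allocation $\chi$, computable in polynomial time, such that*
$$\phi_i\ge\tfrac23\chi_i\quad(\forall i\in N),\qquad \tfrac12\sum_{i\in N}|\phi_i-\chi_i|\le\tfrac13\,v(N).$$

*None of the constants $5/6$, $2/3$ and $1/3$ can be improved, even for three players in the Euclidean plane.*

*Proof.* Apply Theorems 3.3 and 3.4 to each $v^{[l]}$, and combine the results with the non-negative coefficients in (2). Since $\phi(N)=\chi(N)$, we also obtain
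$$\tfrac12\sum_i|\phi_i-\chi_i|=\sum_i\max\{\chi_i-\phi_i,0\}\le\tfrac13\chi(N).$$

For tightness, place $r,2,1,3$ in this cyclic order at the corners of a unit square, and put $s=\sqrt2-1$. Then $v(X)=s$ if $X$ contains player $1$ and another player, and $v(X)=0$ otherwise. The Shapley value is $s\cdot(\frac23,\frac16,\frac16)$, and the only core allocation is $s\cdot(1,0,0)$. The coalition $\{1,2\}$ receives exactly $\frac56v(\{1,2\})$. ∎

## 4 Linear Network Games

Let each player $i$ have a finite-dimensional vector space $V_i$ over a common field $\mathbb F$, and write $V_X=\bigoplus_{i\in X}V_i$. Let $E$ be a finite set of *links*. A link $e$ has a set $\partial e\subseteq N$ of one or two *ends*, a vector $u_e\in V_{\partial e}$, and a weight $w(e)\ge0$. Links with one end are called *root links*. Put $E[X]=\{e\mid\partial e\subseteq X\}$. Spans and ranks of sets of links refer to their vectors.

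Assume that the root links of each player $i$ span $V_i$. Let $c(X)$ be the minimum weight of a subset of $E[X]$ that forms a basis of $V_X$. We call $(N,c)$ a *linear network game*, and define its saving game as before. The players correspond to vertices, whereas in the minimum base games of [13] they are the matroid elements.

In the following examples, $\mathbf 1_i$ is the $i$-th unit vector and $\mathbf 1_r=0$.

- **MCST games.** Take $V_i=\mathbb R$ and $u_{\{i,j\}}=\mathbf 1_i-\mathbf 1_j$.
- **$k$-tree games.** In a multigraph with at least $k$ edges between $r$ and each player, a coalition $X$ buys $k$ edge-disjoint spanning trees on $X\cup\{r\}$. Take $V_i=\mathbb R^k$, and give an edge $e$ joining $i$ and $j$ the vector $(\mathbf 1_i-\mathbf 1_j)\otimes z_e$, with generic $z_e\in\mathbb R^k$. By Laplace expansion, the bases are exactly the disjoint unions of $k$ spanning trees; see [20].
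- **Rigid frameworks.** Player $i$ is a joint at $x_i\in\mathbb R^k$, a bar has the vector $(\mathbf 1_i-\mathbf 1_j)\otimes(x_i-x_j)$, and root links are bars to fixed anchors. A coalition buys the cheapest set of bars that allows its joints no infinitesimal motion.

### 4.1 Rank Games

A *rank game* is a game $\rho(X)=\operatorname{rank}E[X]$ given by any system of links as above. It has no weights, and its root links need not span the spaces $V_i$.

**Lemma 4.1.** *Let $\rho$ be a rank game, let $Y\subseteq N$, and put $\Delta(Z)=\rho(Y)-\rho(Y\setminus Z)$. Then*
$$\sum_{\{a,b\}\subseteq Y}\bigl(\Delta(\{a\})+\Delta(\{b\})-\Delta(\{a,b\})\bigr)\ \le\ \sum_{a\in Y}\Delta(\{a\})-\rho(Y),$$
*where the first sum is over unordered pairs of distinct players.*

*Proof.* Consider the space
$$L=\bigl\{(\lambda(u_e))_{e\in E[Y]}\ \big|\ \lambda:V_Y\to\mathbb F\text{ is linear}\bigr\},$$
which has dimension $\rho(Y)$. For $Z\subseteq Y$, let $L(Z)$ be the kernel of the restriction of $L$ to the coordinates in $E[Y\setminus Z]$. The image of this restriction has dimension $\rho(Y\setminus Z)$, so $\dim L(Z)=\Delta(Z)$.

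Write $L_a=L(\{a\})$ and $k_{ab}=\dim(L_a\cap L_b)$. Since $L_a+L_b\subseteq L(\{a,b\})$,
$$\Delta(\{a\})+\Delta(\{b\})-\Delta(\{a,b\})\le k_{ab}. \tag{5}$$

A vector of $L_a\cap L_b$ is supported on links whose ends are exactly $a$ and $b$. These sets of links are disjoint for different pairs. Hence the sum $K$ of all the spaces $L_a\cap L_b$ is direct, and $\dim K=\sum_{\{a,b\}}k_{ab}$. For the same reason, the image of $L_a$ in $L/K$ has dimension at most $\Delta(\{a\})-\sum_{b\ne a}k_{ab}$.

Every functional $\lambda$ is a sum $\sum_{a\in Y}\lambda_a$, where $\lambda_a$ vanishes on $V_{Y\setminus\{a\}}$. Thus $L=\sum_aL_a$, and the images of the spaces $L_a$ span $L/K$. It follows that
$$\rho(Y)-\dim K\le\sum_{a\in Y}\Delta(\{a\})-2\dim K.$$
Rearranging and applying (5) completes the proof. ∎

**Lemma 4.2.** *Let $\rho$ be a rank game, and let $f(p)=\mathbb E[\rho(Y)]$, where $Y$ contains each player independently with probability $p$. Then $f(p)/p$ is a polynomial that is concave on $[0,1]$.*

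*Proof.* The quotient is a polynomial because $f(0)=0$. Differentiating the multilinear extension of $\rho$ gives
$$pf'(p)=\mathbb E\sum_{a\in Y}\Delta(\{a\}),$$
$$p^2f''(p)=2\,\mathbb E\sum_{\{a,b\}\subseteq Y}\bigl(\Delta(\{a\})+\Delta(\{b\})-\Delta(\{a,b\})\bigr).$$
Lemma 4.1 now yields $p^3(f/p)''=p^2f''-2pf'+2f\le0$. ∎

**Theorem 4.3.** *The Shapley value of a rank game belongs to the $13/16$-core.*

*Proof.* Fix a non-empty $S\subseteq N$, and put $O=N\setminus S$ and $D=\rho(S)$.

*Step 1: normalization.* Let $W$ be the span of $E[S]$. Extend a basis of $W$ to a basis of $V_S$ using vectors from the individual spaces $V_i$. This gives subspaces $U_i\subseteq V_i$ such that $V_S=W\oplus\bigoplus_{i\in S}U_i$. Put $U_o=V_o$ for $o\in O$.

Replace each $V_i$ by $V_i/U_i$, and each link vector by its image. The value $\rho(S)$ is unchanged. A marginal contribution is the rank of $E[X+i]$ modulo the span of $E[X]$, and taking a further quotient cannot increase it.

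We may thus assume that $V_o=0$ for $o\in O$ and that $E[S]$ spans $V_N$. Then $\rho(N)=\dim V_N=D$, and it suffices to prove $\phi(O)\le 3D/16$.

*Step 2: the expected rank.* Define $h(p,q)$ for $\rho$ as in Section 2. Since $h(0,q)=0$ and $h(1,q)=D$, there is a polynomial $g$ with
$$pD-h(p,q)=p(1-p)\,g(p,q). \tag{6}$$
We claim that, on $[0,1]^2$:

- (a) $g$ is non-increasing in $p$;
- (b) $0\le g\le D$;
- (c) $g$ is non-increasing and convex in $q$.

Fix $Q\subseteq O$. The game $X\mapsto\rho(X\cup Q)$ on $S$ is a rank game. Indeed, links inside $Q$ have zero vectors, and a link joining $i\in S$ to $Q$ acts as a root link of $i$. Averaging Lemma 4.2 over $Q$ shows that $\psi(p)=h(p,q)/p$ is concave. Since
$$g(p,q)=\frac{\psi(1)-\psi(p)}{1-p},$$
property (a) follows. It also gives $g(p,q)\le g(0,q)=D-\psi(0)\le D$. The inequality $\rho(X)\le\dim V_X$ gives $h\le pD$, which completes (b).

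Now fix $X\subseteq S$. For $o\in O$, let $W_o$ be the span of the links joining $o$ to $X$. Then
$$\rho(X\cup Q)=\dim\Bigl(\operatorname{span}E[X]+\sum_{o\in Q}W_o\Bigr),$$
which is monotone and submodular in $Q$. Hence $\partial h/\partial q\ge0$ and $\partial^2h/\partial q^2\le0$. This proves (c), the cases $p=0,1$ following by continuity.

*Step 3: integration.* Put
$$\sigma(t)=-\frac{\partial g}{\partial q}(t,t)\ge0,\qquad \Lambda(t)=D-g(t,t)\le D.$$
Property (a) gives $\sigma\le\Lambda'$. Properties (b) and (c) give
$$t\,\sigma(t)\le g(t,0)-g(t,t)\le\Lambda(t).$$
Define
$$\mu(t)=\begin{cases}t/2-t^2/3&(0\le t\le3/4),\\ 3/16&(3/4\le t\le1).\end{cases}$$
This function is continuously differentiable. It satisfies $\mu\ge0$, $\mu'\ge0$ and $\mu+t\mu'\ge t(1-t)$. By (1) and (6),
$$\phi(O)=\int_0^1t(1-t)\,\sigma\,dt\le\int_0^1(\mu\sigma+\mu'\,t\sigma)\,dt\le\int_0^1(\mu\Lambda)'\,dt\le\frac3{16}D.\qquad ∎$$

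### 4.2 Non-negatively Weighted Links

**Lemma 4.4.** *The saving game of a linear network game is a non-negative linear combination of rank games in which every root link has the zero vector.*

*Proof.* Put $E_\gamma=\{e\mid w(e)\le\gamma\}$. The basis of $V_X$ found by the greedy algorithm has exactly $\dim V_X-\operatorname{rank}E_\gamma[X]$ links of weight greater than $\gamma$. Integrating this number over $\gamma\ge 0$ gives $c(X)$. Hence
$$v(X)=\int_0^\infty\Bigl(\operatorname{rank}E_\gamma[X]-\sum_{i\in X}\operatorname{rank}E_\gamma[\{i\}]\Bigr)\,d\gamma .$$
The integrand is the rank game of $E_\gamma$ in the spaces $V_i/\operatorname{span}E_\gamma[\{i\}]$. It changes at finitely many values of $\gamma$ and vanishes for large $\gamma$. ∎

**Theorem 4.5.** *The Shapley value of the saving game of every linear network game belongs to the $13/16$-core. No larger constant is valid for all $k$-tree games.*

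*Proof.* The first statement follows from Theorem 4.3 and Lemma 4.4.

For the second, take two players $1,2$ and a set $O$ of $d\ge k$ further players. Each player has $k$ edges to the root, of weight one for player $1$ and of weight zero for the others. Player $1$ also has $k$ edges of weight zero to player $2$, and one edge of weight zero to each member of $O$. Then
$$v(X)=\begin{cases}0&(1\notin X),\\ k&(1,2\in X),\\ \min\{k,|X\cap O|\}&(1\in X,\ 2\notin X).\end{cases}$$

The $m$-th member of $O$ to arrive contributes one if $m\le k$ and it arrives after player $1$ and before player $2$. Otherwise it contributes zero. Its arrival time $T$ has the beta distribution with parameters $m$ and $d+1-m$, so
$$\mathbb E[T(1-T)]=\frac{m(d+1-m)}{(d+1)(d+2)}.$$
Summing over $m\le k$ and using $v(N)=v(\{1,2\})=k$, we get
$$\frac{\phi(\{1,2\})}{v(\{1,2\})}=1-\frac{(k+1)(3d-2k+2)}{6(d+1)(d+2)}. \tag{7}$$
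For $k=3\ell$ and $d=4\ell$, this tends to $13/16$ as $\ell\to\infty$. ∎

For $k=2$ and $d=3$, the ratio (7) is $33/40$. Thus the bound $5/6$ already fails for two spanning trees.

## 5 Computational Aspects

### 5.1 Monte Carlo Method

Let $\phi^A$ be the average of the vectors of marginal contributions over $M$ independent random orders, as in [9, 12]. Its analysis below follows the argument of Aziz and de Keijzer [2] for matching games.

**Corollary 5.1.** *Consider the saving game of a linear network game with $n\ge2$. Let $0<\varepsilon,\delta<1$ and $M\ge3n(n-1)\varepsilon^{-2}\ln(2n/\delta)$. With probability at least $1-\delta$,*
$$|\phi_i^A-\phi_i|\le\varepsilon\phi_i\qquad(\forall i\in N).$$
*In that event, $\phi^A$ belongs to the $\frac{13}{16}(1-\varepsilon)$-core. For an MCST game, it belongs to the $\frac56(1-\varepsilon)$-core.*

*Proof.* Put $b_i=\sum_{j\ne i}v(\{i,j\})$. In each rank game $\rho$ of Lemma 4.4, a marginal contribution of $i$ lies between $0$ and $\sum_{j\ne i}\rho(\{i,j\})$. Hence the marginal contributions of $i$ in $v$ lie in $[0,b_i]$. If $b_i=0$, the estimate is exact.

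Otherwise, the orders in which $i$ is second show that $\phi_i\ge b_i/(n(n-1))$. By the multiplicative Chernoff bound, the estimate for $i$ fails with probability at most
$$2\exp\bigl(-\varepsilon^2M\phi_i/(3b_i)\bigr)\le\delta/n.$$
Finally, $\phi^A(N)=v(N)$ always holds, so the remaining claims follow from Theorems 3.5 and 4.5. ∎

This gives an FPRAS whenever independence of links can be tested in polynomial time, for example when the vectors are given explicitly over $\mathbb Q$.

### 5.2 Testing Exact Stability

We use Ando's theorem [1] that computing the Shapley value of a simple MCST game is #P-hard. For a graph $J$, let $\rho_J(X)$ be the rank of the subgraph induced by $X$. Let $\eta(J)$ denote the Shapley value of $\rho_J$.

**Lemma 5.2.** *Computing $\eta_i(J)$ is #P-hard under Turing reductions.*

*Proof.* Let $G$ describe a simple MCST game with $n$ players, and fix a player $i$. Form $J_k$ by replacing $r$ with a clique of $k$ new players, each adjacent to all of $A$.

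Let $X\subseteq N\setminus\{i\}$ contain each player independently with probability $t$. Let $P_1(t)$ and $P_0(t)$ be the expected numbers of components adjacent to $i$ in $G_X$ and in $G_X-r$, respectively. Then $R=P_1-P_0$ is a polynomial of degree less than $n$. Distinguishing whether a clique vertex precedes $i$, we have
$$\eta_i(J_k)=\int_0^1\bigl(P_1(t)-(1-t)^kR(t)\bigr)\,dt.$$

Successive differences give $\int_0^1t(1-t)^kR(t)\,dt$ for $k=0,\dots,n-1$. This linear system for $R$ is nonsingular, because if all these integrals vanish, then $\int_0^1tR^2\,dt=0$. We can therefore compute $R$ in polynomial time, and then $\int_0^1P_1\,dt$. By Lemma 2.1, the last integral equals $1-\varphi_i$. ∎

**Theorem 5.3.** *Deciding whether the Shapley value of an MCST-saving game with rational weights belongs to the core is #P-hard under Turing reductions.*

*Proof.* Let a graph $J$ with $\ell$ vertices and a vertex $i$ of $J$ be given, and put $m=60\ell$. Take the complete bipartite graph $K_{2,m}$, with $a,b$ on the smaller side. Attach one copy of $J$ by identifying $i$ with $a$, and another by identifying $i$ with $b$. Call the resulting graph $\Gamma$. Its $n=m+2\ell$ vertices are the players.

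Give weight zero to the edges of $\Gamma$, weight one to the other pairs of players, and weight $1+\theta$ to every root edge, where $\theta\ge0$. For non-empty $X$,
$$v(X)=\rho_\Gamma(X)+\theta(|X|-1),\qquad\text{so}\qquad \phi_x=\eta_x(\Gamma)+\theta\,\frac{n-1}n.$$
Write $\eta=\eta(\Gamma)$ and $\Delta(Z)=\rho_\Gamma(N)-\rho_\Gamma(N\setminus Z)\ge0$. For $\emptyset\ne Z\subsetneq N$, the core inequality of $N\setminus Z$ is equivalent to
$$\frac\theta n\ \ge\ \xi(Z):=\frac{\sum_{x\in Z}\eta_x-\Delta(Z)}{|Z|}.$$

By additivity of rank over blocks, and by distinguishing whether $b$ precedes $a$,
$$\eta_a=\eta_b=\eta_i(J)+\frac m6+\frac12-\frac1{(m+1)(m+2)}. \tag{8}$$
In particular, $10\ell\le\eta_a\le11\ell$. Since $\Delta(\{a\})\le\ell$, we have $\xi(\{a\})=\xi(\{b\})\ge9\ell$.

Every other player $x$ has degree at most $2\ell$, so $\eta_x\le2\ell$. The remaining sets $Z$ fall into three cases.

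- If $Z$ contains neither $a$ nor $b$, then $\xi(Z)\le2\ell$.
- If $Z$ contains exactly one of them and $|Z|\ge2$, then $\xi(Z)\le11\ell/2+2\ell<9\ell$.
- If $Z$ contains both, then $\Delta(Z)\ge m\ge\eta_a+\eta_b$, so $\xi(Z)\le2\ell$.

Thus $\phi$ belongs to the core if and only if $\theta\ge n(\eta_a-\Delta(\{a\}))$. This threshold is an integer multiple of $1/n!$ in $[0,n^2]$. Binary search finds it with $O(n\log n)$ tests, each of polynomial size. Equation (8) then gives $\eta_i(J)$, and Lemma 5.2 applies. ∎

## 6 Summary of Contributions and Conclusions

### 6.1 MCST Game

Substituting $\varphi_i=w(r,i)-\phi_i$ into Theorem 3.5 gives the following statement about costs.

**Corollary 6.1.** *Let $\varphi$ be the Shapley value of an MCST game $(N,c)$ on a non-negatively weighted undirected complete graph.*

1. *Every $S\subseteq N$ satisfies*
$$\varphi(S)\le\frac56\,c(S)+\frac16\sum_{i\in S}w(r,i).$$
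2. *There is a cost allocation $y$, with $y(N)=c(N)$ and $y(S)\le c(S)$ for all $S$, such that*
$$\varphi_i\le\frac23\,y_i+\frac13\,w(r,i)\qquad(\forall i\in N).$$

No bound on $\varphi(S)$ by a multiple of $c(S)$ holds in general. In the square example, give the sides weight zero and the diagonals weight one. Then $c(\{1,2\})=0$, while $\varphi(\{1,2\})=1/6$.

### 6.2 Concluding Remarks

A coalition that rejects the Shapley value of an MCST game can raise its saving by at most twenty percent, and this bound is exact. For linear network games, the corresponding factor is $16/13$. These guarantees hold for every instance, although deciding whether the Shapley value of a given instance is exactly stable is #P-hard.

Two questions remain open. The first is the best constant for $k$-tree games with a fixed $k\ge2$, which lies between $13/16$ and the minimum of (7) over $d\ge k$. The second is the best constant for asymmetric weights, that is, for minimum cost arborescence games, which our results do not cover.
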